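\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Span}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\title{Faces of intersections: closed faces and arbitrary families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
It is known, by a recent theorem of Scott, that each face of the intersection of two convex sets $C,D$ is obtained by intersecting a face of $C$ with a face of $D$. For closed faces the corresponding statement can fail. We determine the sets $D$ for which it holds with every convex $C$. It holds if every linear functional that is bounded above on a face of $D$ with more than one point is continuous. This condition is also necessary in every Mazur space, in particular in every metrizable locally convex space. The result contains both Scott's theorem and the topological intersection theorem of Akemann and Weaver. For a closed set $D$ in a Fr\'echet space, the condition says that each non-empty face is a point or has finite codimension, and when it fails there is a counterexample with $C$ compact.

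We also give a closedness criterion for an individual pair of faces in terms of their joint supporting subspace, and we extend Scott's theorem to arbitrary families of convex sets.
\end{abstract}

\section{Introduction}
Faces of infinite-dimensional convex sets have lately been studied by purely algebraic means \cite{DMR,Weis,Scott}. One outcome is the solution by Scott \cite[Theorem 6.2]{Scott} of a problem of Weis \cite[Open Problem 5.10]{Weis}: for convex sets $C,D$ in a real vector space, every face $A$ of $C\cap D$ satisfies
\begin{equation}\label{eq:scott}
A=F_C(A)\cap F_D(A),
\end{equation}
where $F_C(A)$ is the smallest face of $C$ containing $A$.

In functional analysis one usually needs closed faces, and these behave differently. Let $C$ be the positive cone of $\ell^2$, and let $D=u+\R w$ with $u=(4^{-n})$ and $w=(2^{-n})$. Then $C\cap D$ is a ray with endpoint $u$. A face of $C$ containing $u$ contains all finitely supported elements of $C$, so if it is closed it equals $C$. The line $D$ has no proper non-empty face. Hence $\{u\}$ is not an intersection of closed faces.

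When can the two faces be chosen closed? Let $X$ be a locally convex space, and call a face \emph{closed} when it is relatively closed in the convex set. We say that a face of $C\cap D$ \emph{decomposes} when it is the intersection of a closed face of $C$ with a closed face of $D$. We call a convex set $D$ \emph{universal} when, for every convex $C\subseteq X$, every closed face of $C\cap D$ decomposes. Finally, we call $S\subseteq X$ \emph{ample} when every linear functional on $X$ that is bounded above on $S$ is continuous. Our results are the following.
\begin{itemize}
\item \emph{Universal sets.} If every face of $D$ with more than one point is ample, then $D$ is universal. The converse holds in Mazur spaces (Theorem~\ref{thm:universal}). This is our main result. In the finest locally convex topology every face is closed and every non-empty set is ample, which gives back \eqref{eq:scott}.
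\item \emph{Closed convex sets.} In a Fr\'echet space, a closed convex set is universal exactly when its faces with more than one point have finite codimension. It is enough to test compact sets $C$ and extreme points of $C\cap D$. The same condition governs intersections of weak$^*$ closed sets (Theorem~\ref{thm:closed}).
\item \emph{Constraints.} For sets of the form $C\cap f^{-1}(D)$, with $f$ continuous and affine, we obtain a necessary and sufficient condition on $D$ in every locally convex space (Theorem~\ref{thm:constraint}).
\item \emph{Individual pairs.} For closed $A,C,D$ in a Fr\'echet space, both faces in \eqref{eq:scott} are closed as soon as their joint supporting subspace is closed (Theorem~\ref{thm:pair}).
\item \emph{Arbitrary families.} Formula \eqref{eq:scott} holds for any family of convex sets, once the limits of the family along ultrafilters are included (Theorem~\ref{thm:family}).
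\end{itemize}

\subsection{Prior works}
Formula \eqref{eq:scott} for faces generated by a point is due to Weis and Shirokov; see \cite[Proposition 5.8]{Weis}, where related work of Dubins \cite{Dubins} is also discussed. Weis observed that it fails for infinite families \cite[Example 5.11]{Weis}. The joint supporting subspace was introduced by Scott in finite dimensions \cite{ScottBFR} and then in general vector spaces \cite{Scott}.

The closest topological antecedent is the work of Akemann and Weaver \cite{AW}. They prove \eqref{eq:scott} when $D$ is an affine flat. Their topological intersection theorem states that if $C$ is closed and $D$ is a closed flat of finite codimension, then $F_C(A)$ is closed for every closed face $A$ of $C\cap D$. Such a flat is ample, so Theorem~\ref{thm:pair} contains their theorem and removes the closedness of $C$. They also give a counterexample in infinite codimension, built from a convergent sequence and small negative multiples of its terms. We use their device in Theorem~\ref{thm:closed}, where the counterexample must be fitted to a prescribed set $D$.

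Two further ideas come from elsewhere. The cone in Lemma~\ref{lem:necessary} adapts the iterated limit construction that Ostrovskii used for weak$^*$ derived sets of convex sets \cite[Theorem 2]{Ostrovskii}. Point 2 of Theorem~\ref{thm:pair} is an analogue for faces of Neubauer's lemma, by which two operator ranges with closed sum and closed intersection are closed (see \cite{Labrousse}). Its hypothesis resembles the qualification condition of Attouch and Brezis \cite{AB}.

\section{Notation}
All vector spaces are real, and locally convex spaces are Hausdorff. Linear functionals are not assumed continuous. A \emph{Mazur space} is a locally convex space on which every sequentially continuous linear functional is continuous. Examples are metrizable spaces, bornological spaces, and duals of separable Banach spaces with the weak$^*$ topology. A \emph{biorthogonal system} $(e_n,\phi_n)_{n\ge0}$ consists of vectors and continuous linear functionals with $\phi_m(e_n)=\delta_{mn}$. The codimension of a non-empty convex set is that of its affine hull. We write $\cone S=\{\lambda s\mid \lambda\ge0,\ s\in S\}$.

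A face $F\triangleleft C$ is a convex subset of $C$ that contains $x,y\in C$ whenever it meets the open segment $]x,y[$. Every face satisfies $F=C\cap\aff F$. If $F\triangleleft C$ and $G\triangleleft D$, then $F\cap G\triangleleft C\cap D$. For a convex set $S\subseteq C$ we have Alfsen's formula \cite[Proposition 4.1 and Corollary 7.3]{Weis}
\begin{equation}\label{eq:alfsen}
F_C(S)=\{y\in C\mid a+\varepsilon(a-y)\in C\text{ for some }a\in S,\ \varepsilon>0\}.
\end{equation}
Here $\varepsilon$ may be decreased at will, and the point $a+\varepsilon(a-y)$ also lies in $F_C(S)$. In particular, if $0\in D$ and $B:=D\cap-D$, then
\begin{equation}\label{eq:sym}
B\subseteq F_D(0),\qquad \Span F_D(0)=\bigcup_{n\ge1}nB.
\end{equation}
Thus $F_D(0)$ is absorbing in its span.

\section{Generated faces}
We begin without topology. Let $(C_i)_{i\in I}$ be a non-empty family of convex sets in a vector space $X$. Its limit along an ultrafilter $\mathcal U$ on $I$ is
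\[
C_{\mathcal U}:=\{x\in X\mid \{i\mid x\in C_i\}\in\mathcal U\}.
\]
This is a convex set containing $\bigcap_iC_i$. The principal ultrafilters give the sets $C_i$ themselves.

\begin{theorem}[Faces of arbitrary intersections]\label{thm:family}
Every face $A$ of $C:=\bigcap_{i}C_i$ satisfies
\[
A=\bigcap_{\mathcal U}F_{C_{\mathcal U}}(A).
\]
If each $C_{\mathcal U}$ contains some $C_i$, then $A=\bigcap_iF_{C_i}(A)$.
\end{theorem}

On a finite set all ultrafilters are principal, so the theorem contains \eqref{eq:scott}. The last assertion also covers infinite families in which each point of $X$ lies outside only finitely many $C_i$, since then $C_{\mathcal U}=X$ for non-principal $\mathcal U$.

\begin{proof}[Proof of Theorem~\ref{thm:family}]
We may assume $A\ne\varnothing$. The right-hand side contains $A$, and the principal ultrafilters show that it is contained in $C$. Let $y\in C\setminus A$, and translate so that $y=0$. For $a\in A$ and $\lambda>1$ we have $\lambda a\notin C$, because $A$ is a face. Hence
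\[
I(a,\lambda):=\{i\mid \lambda a\notin C_i\}\ne\varnothing.
\]
These sets have the finite intersection property. Indeed, given $(a_j,\lambda_j)$ for $1\le j\le m$, put $a:=\frac1m\sum_ja_j$ and choose $\lambda>1$ with $\lambda(m-1+1/\lambda_j)\le m$ for all $j$. In the identity
\[
\lambda a=\frac{\lambda}{m\lambda_j}(\lambda_ja_j)+\sum_{k\ne j}\frac{\lambda}{m}a_k
\]
the coefficients sum to at most $1$. Since $0\in C_i$, it follows that $\lambda_ja_j\in C_i$ implies $\lambda a\in C_i$. So $I(a,\lambda)\subseteq\bigcap_jI(a_j,\lambda_j)$.

Let $\mathcal U$ be an ultrafilter containing all the sets $I(a,\lambda)$. Then $C_{\mathcal U}$ contains no $\lambda a$ with $a\in A$ and $\lambda>1$, so $0\notin F_{C_{\mathcal U}}(A)$ by \eqref{eq:alfsen}. This proves the formula. The last assertion follows because $C_i\subseteq C_{\mathcal U}$ implies $F_{C_i}(A)\subseteq F_{C_{\mathcal U}}(A)$.
\end{proof}

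\section{Closedness of generated faces}
Throughout this section $C,D$ are convex sets in a locally convex space $X$, and $A$ is a non-empty closed face of $C\cap D$. We put
\[
F:=F_C(A),\qquad G:=F_D(A),\qquad T:=\aff(F\cup G).
\]
Then $A=F\cap G$ by Theorem~\ref{thm:family}. The flat $T$ is the joint supporting subspace of $F$ and $G$ in the sense of \cite[Theorem 5.18]{Scott}.

\begin{theorem}[Closedness of the generated faces]\label{thm:pair}
The faces $F\triangleleft C$ and $G\triangleleft D$ are both closed in each of the following cases.
\begin{enumerate}
\item $G$ is ample.
\item $X$ is a Fr\'echet space, and $C$, $D$ and $T$ are closed.
\item $X$ is a dual Banach space with its weak$^*$ topology, $C$ and $D$ are weak$^*$ closed, and $T$ is norm closed.
\end{enumerate}
\end{theorem}

Point 1 places no condition on $C$. In points 2 and 3, the set $C\cap T$ can be much larger than $F$; it is all of $C$ when $T=X$. So the closedness of $F$ does not come from intersecting $C$ with $T$.

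For the proof we translate so that $0\in A$, which makes $T$ a subspace. We require three lemmas. The first is contained in \cite[Theorem 5.18]{Scott}, and we include a direct argument.

\begin{lemma}[The difference of the faces is absorbing]\label{lem:absorb}
$\cone(F-G)=T$.
\end{lemma}
\begin{proof}
The convex cone $\cone(F-G)$ lies in $T$ and contains $F$ and $-G$. Given $f\in F$, formula \eqref{eq:alfsen} provides $a\in A$ and $\varepsilon>0$ with $f':=a+\varepsilon(a-f)\in F$. Then
\[
-\frac{\varepsilon}{1+\varepsilon}f=\frac{f'}{1+\varepsilon}-a\in F-G.
\]
So the cone contains $-F$. By symmetry it contains $G$, hence all of $T$.
\end{proof}

\begin{lemma}[Closedness is tested on the other face]\label{lem:test}
If $T$ is closed and $\overline F\cap G\subseteq\overline A$, then $F$ is closed in $C$.
\end{lemma}
\begin{proof}
Let $x\in\overline F\cap C$. Then $x\in T$, so Lemma~\ref{lem:absorb} gives $-\varepsilon x=f-g$ with $\varepsilon>0$, $f\in F$ and $g\in G$. The point
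\[
z:=\frac{f+\varepsilon x}{1+\varepsilon}=\frac{g}{1+\varepsilon}
\]
lies in $\overline F\cap C\cap G\subseteq\overline A\cap C\cap D=A$. As $F$ is a face of $C$ containing $z$, it contains $x$.
\end{proof}

The open mapping theorem cannot be applied to $F\times G$, which is not yet known to be closed. The next lemma supplies a closed substitute.

\begin{lemma}[A closed parametrization]\label{lem:param}
Suppose that $C$ and $D$ are closed. Let
\[
Z:=\{(a,x,y)\in X^3\mid a\in A,\ a\pm x\in C,\ a\pm y\in D\},\qquad \Phi(a,x,y):=x-y.
\]
Then $Z$ is a closed convex set containing $0$. Each $(a,x,y)\in Z$ satisfies $a+x\in F$ and $a+y\in G$, and $\Phi(Z)$ is an absorbing subset of $T$.
\end{lemma}
\begin{proof}
The first two assertions are immediate, and they give $\Phi(Z)\subseteq F-G\subseteq T$. The set $\Phi(Z)$ is convex and symmetric, because $Z$ is invariant under $(a,x,y)\mapsto(a,-x,-y)$. So it suffices to show that it spans $T$. For $f\in F$, choose $a\in A$ and $0<\varepsilon\le1$ as in \eqref{eq:alfsen}. Then $(a,\varepsilon(f-a),0)$ and $(a/2,a/2,0)$ lie in $Z$, so $f\in\Span\Phi(Z)$. The same argument applies to $G$.
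\end{proof}

We use the following form of Ursescu's open mapping theorem \cite{Ursescu}, \cite[Theorem 1.3.7]{Zalinescu}. Let $\Phi:Y\to X$ be a continuous linear map between Fr\'echet spaces, and let $Z\subseteq Y$ be closed and convex with $0\in Z$. If $\Phi(Z)$ is an absorbing subset of a closed subspace $T$, then $\Phi(Z\cap U)$ is a neighbourhood of $0$ in $T$ for every neighbourhood $U$ of $0$ in $Y$.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Point 1. A subspace containing $G$ is an intersection of kernels of linear functionals vanishing on $G$, so it is closed. Thus $T$ is closed, and $G=D\cap\Span G$ is closed in $D$. By Lemma~\ref{lem:test} and the separation theorem, it remains to show the following: if $\phi$ is a continuous linear functional with $\phi\le c$ on $A$, then $\phi(z)\le c$ for all $z\in\overline F\cap G$.

Consider the convex cone
\[
E:=\cone\{(f-g,\ c-\phi(f))\mid f\in F,\ g\in G\}\subseteq T\times\R.
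\]
It projects onto $T$ by Lemma~\ref{lem:absorb}. Since $F\cap G=A$, the relation $(0,t)\in E$ implies $t\ge0$. Hence $(x,t),(-x,t')\in E$ implies $t\ge-t'$. It follows that $p(x):=\inf\{t\mid(x,t)\in E\}$ is finite and sublinear on $T$. By the Hahn--Banach theorem there is a linear functional $v\le p$ on $T$, which we extend linearly to $X$. It satisfies
\[
v(f)-v(g)\le c-\phi(f)\qquad(f\in F,\ g\in G).
\]
Taking $f=0$ shows that $-v\le c$ on $G$, so $v$ is continuous. Taking $g=z$ and letting $f$ tend to $z$ now gives $\phi(z)\le c$.

Point 2. Let $z\in\overline F\cap G$, and let $U$ be a convex neighbourhood of $0$. By Lemma~\ref{lem:param} and Ursescu's theorem, there are $f\in F$ and $(a,x,y)\in Z\cap U^3$ with $z-f=x-y$. Then
\[
\frac{f+(a+x)}2=\frac{z+(a+y)}2
\]
lies in $F\cap G=A$ and in $z/2+U$. As $A$ is closed, $z/2\in A$. Since $0,z\in C\cap D$, this gives $z\in A$. Lemma~\ref{lem:test} shows that $F$ is closed, and the hypotheses are symmetric in $C$ and $D$.

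Point 3. Let $B_R$ be the closed ball of radius $R$ about $0$, and let $Z_1:=Z\cap B_1^3$. The set $\Phi(Z_1)$ is weak$^*$ compact, convex and symmetric. It is absorbing in the Banach space $T$, because $Z\subseteq\bigcup_nnZ_1$. By Baire's theorem it contains $T\cap B_\delta$ for some $\delta>0$. The set $K:=\{a+x\mid(a,x,y)\in Z_1\}$ is a weak$^*$ compact subset of $F$. For $R>0$ and $\varepsilon:=\delta/R$ we claim that
\[
F\cap B_R=\{w\in C\cap B_R\mid \varepsilon w\in(1+\varepsilon)A-K\}.
\]
$(\subseteq)$: For $w\in F\cap B_R$, write $-\varepsilon w=x-y$ with $(a,x,y)\in Z_1$. Then
\[
\frac{(a+x)+\varepsilon w}{1+\varepsilon}=\frac{a+y}{1+\varepsilon}\in F\cap G=A.
\]
$(\supseteq)$: If $w\in C$, $k\in K$ and $(k+\varepsilon w)/(1+\varepsilon)\in A$, then $w\in F$ because $F$ is a face.

The right-hand side is weak$^*$ closed, as $A$ is closed and $K$ is compact. By the Krein--\v Smulian theorem, a convex set with weak$^*$ closed intersection with every $B_R$ is weak$^*$ closed. So $F$ is closed, and by symmetry so is $G$.
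\end{proof}

\section{Universal sets}
\subsection{General convex sets}
We now fix $D$ and let $C$ vary.

\begin{theorem}[Characterization of universal sets]\label{thm:universal}
Let $D$ be a convex set in a locally convex space $X$. Each of the following statements implies the next. If $X$ is a Mazur space, they are equivalent.
\begin{enumerate}
\item Every face of $D$ with more than one point is ample.
\item For every convex $C\subseteq X$ and every closed face $A\triangleleft C\cap D$, either $A$ consists of one extreme point of $D$, or $F_C(A)$ and $F_D(A)$ are both closed.
\item $D$ is universal.
\end{enumerate}
\end{theorem}

Point 2 says that, apart from extreme points of $D$, the faces in \eqref{eq:scott} themselves give the decomposition. The exception is needed, as one sees when $D$ is a singleton.

To show that a face $A$ does not decompose, it suffices to find a point of $(C\cap D)\setminus A$ lying in both $\overline{F_C(A)}$ and $\overline{F_D(A)}$. The next lemma does so for three kinds of test set $C$: a line, a half-space, and a cone.

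\begin{lemma}[Necessary conditions for universality]\label{lem:necessary}
Let $D$ be a universal set in a locally convex space $X$, and suppose that $0\in D$ is not an extreme point. Put $G:=F_D(0)$ and $L:=\Span G$.
\begin{enumerate}
\item $G$ is closed in $D$.
\item Every linear functional on $X$ that vanishes on $L$ is continuous.
\item Let $(e_n,\phi_n)_{n\ge0}$ be a biorthogonal system with $e_n\in L$ and $e_n\to0$. Then every linear functional bounded above on $G$ has a continuous restriction to $N:=L\cap\bigcap_n\ker\phi_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we assume the contrary and produce a closed face that does not decompose.

Point 1. Let $y\in(D\cap\overline G)\setminus G$ and $C:=\R y$. By \eqref{eq:alfsen}, no negative multiple of $y$ lies in $D$. So $\{0\}$ is a closed face of $C\cap D$. It does not decompose, since $y\in F_C(0)\cap\overline G$.

Point 2. Let $\ell$ be discontinuous and zero on $L$. Choose $y\in G\setminus\{0\}$ and a continuous linear functional $\phi$ with $\phi(y)=1$. The hyperplane $H:=\ker(\ell+\phi)$ is dense, and it is a face of $C:=\{x\mid(\ell+\phi)(x)\ge0\}$. The face
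\[
A:=H\cap G=\ker\phi\cap G
\]
of $C\cap D$ is closed by point 1. We have $F_C(A)=H$ and $F_D(A)=G$. The point $y$ lies in $C\cap\overline H\cap G$ but not in $A$, so $A$ does not decompose.

Point 3. Let $\ell$ be discontinuous on $N$ and, after scaling, at most $1$ on $G$. Put $V:=N+\Span\{e_n\}\subseteq L$. At each point of $V$ only finitely many $\phi_n$ are non-zero, so $r:=\phi_0-\sum_{n\ge1}\phi_n$ is a linear functional on $V$. Define convex cones
\begin{gather*}
F:=\Bigl\{x\in V\Bigm| r(x)=0,\ \ \phi_n(x)\ge0\text{ for }n\ge1,\ \ \sum_{n\ge1}n\phi_n(x)\le\ell(x)\Bigr\},\\
C:=F+\R_+e_0.
\end{gather*}
Since $r(e_0)=1$, we have $r\ge0$ on $C$ and $F=C\cap\ker r$. Thus $F\triangleleft C$, and $A:=F\cap G$ is a face of $C\cap D$.

The face $A$ is closed. For $x\in A$ and $m\ge1$,
\[
r_m(x):=\phi_0(x)-\sum_{n=1}^m\phi_n(x)=\sum_{n>m}\phi_n(x)\le\frac{\ell(x)}m\le\frac1m.
\]
As $r_m$ is continuous on $X$, we have $r_m\le1/m$ on $\overline A$. A point $x\in\overline A\cap C\cap D$ therefore has $r(x)=\lim_mr_m(x)\le0$, so it lies in $F$. It lies in $G$ by point 1.

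Next, $F_C(A)=F$. Indeed, $G$ is absorbing in $L$ by \eqref{eq:sym}, so for each $x\in F$ there is $\varepsilon\in\,]0,1[$ with $\varepsilon x\in A$. Also $F_D(A)=G$, because $0\in A\subseteq G$.

Finally, $e_0\in\overline F$. Fix $n\ge1$ and a neighbourhood $U$ of $0$. Since $\ell$ is unbounded above on $N\cap U$, there is $z\in N\cap U$ with $\ell(e_0+e_n+z)\ge n$. Then $e_0+e_n+z\in F$. Hence $e_0+e_n\in\overline F$, and we let $n\to\infty$.

For small $\varepsilon>0$ the point $\varepsilon e_0$ thus lies in $C\cap\overline F\cap G$ but not in $A$. So $A$ does not decompose.
\end{proof}

A failure of sequential continuity produces a system to which point 3 applies.

\begin{lemma}[Biorthogonal systems from a null sequence]\label{lem:biorth}
Let $L$ be a subspace of a locally convex space $X$, and let $\ell$ be a linear functional on $X$. Suppose that $z_k\in L$, $z_k\to0$ and $\ell(z_k)\to1$. Then there is a biorthogonal system $(e_n,\phi_n)_{n\ge0}$ with $e_n\in L$ and $e_n\to0$ such that $\ell$ is discontinuous on $L\cap\bigcap_n\ker\phi_n$.
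\end{lemma}
The proof is given in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
$1\implies2$: If $A$ is empty, so are the generated faces. If $F_D(A)$ is a singleton, then $A=F_D(A)$ consists of an extreme point of $D$. Otherwise $F_D(A)$ is ample, and Theorem~\ref{thm:pair} point 1 applies.

$2\implies3$: In the first case $A=C\cap A$ is a decomposition. In the second case \eqref{eq:scott} is one.

$3\implies1$, for a Mazur space $X$: Suppose that a discontinuous linear functional $\ell$ is bounded above on a face with more than one point. Translate so that $0$ is the midpoint of two distinct points of this face. Then $\ell$ is bounded above on $G:=F_D(0)$. Put $L:=\Span G$. Since $\ell$ is not sequentially continuous, passing to a subsequence and rescaling gives $z_k\to0$ with $\ell(z_k)=1$.

We move this sequence into $L$. Let $Q$ be a linear projection of $X$ with kernel $L$. For every linear functional $u$ on $X$, the functional $u\circ Q$ is continuous by Lemma~\ref{lem:necessary} point 2, so $u(Qz_k)\to0$. Hence $(Qz_k)$ has no linearly independent subsequence, since some $u$ would equal $1$ along it. The sequence therefore lies in a finite-dimensional subspace, and there it tends to $0$. So $z_k-Qz_k\in L$ tends to $0$, while $\ell(z_k-Qz_k)\to1$. Lemma~\ref{lem:biorth} now contradicts Lemma~\ref{lem:necessary} point 3.
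\end{proof}

\begin{proposition}[The Mazur hypothesis cannot be omitted]\label{prop:mazur}
Some locally convex space contains a universal half-space that is not ample.
\end{proposition}
We defer this example to the appendix.

\subsection{Constraint sets}
The hypothesis on the space disappears if $D$ is allowed to act through a map.

\begin{theorem}[Characterization of universal constraints]\label{thm:constraint}
For a convex set $D$ in any locally convex space $X$, the following are equivalent.
\begin{enumerate}
\item Every non-empty face of $D$ is ample.
\item For every locally convex space $Y$, continuous affine map $f:Y\to X$ and convex set $C\subseteq Y$, each closed face of $C\cap f^{-1}(D)$ equals $F\cap f^{-1}(G)$ for some closed faces $F\triangleleft C$ and $G\triangleleft D$.
\item $D\times\R^{\N}$ is universal in $X\times\R^{\N}$.
\end{enumerate}
\end{theorem}

Extreme points are no longer exempt in point 1, because their preimages need not be points.

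\begin{proof}[Proof of Theorem~\ref{thm:constraint}]
$1\implies2$: The non-empty faces of $Y\times D$ are the sets $Y\times G$ with $\varnothing\ne G\triangleleft D$. A linear functional bounded above on $Y\times G$ vanishes on $Y\times\{0\}$, and so it is continuous by point 1. Thus $Y\times D$ is universal by Theorem~\ref{thm:universal}. Intersect it with the graph of $f|_C$, which is affinely homeomorphic to $C$.

$2\implies3$: Take for $f$ the projection of $X\times\R^{\N}$ onto $X$.

$3\implies1$: Let $\ell$ be bounded above on a face of $D$, which we may assume contains $0$. Put $L:=\Span F_D(0)$. The origin generates the face $F_D(0)\times\R^{\N}$ of $D\times\R^{\N}$, whose span is $L\times\R^{\N}$. Apply Lemma~\ref{lem:necessary} point 3 to the functional $(x,t)\mapsto\ell(x)$, using the unit vectors and coordinate functionals of $\R^{\N}$. It shows that $\ell|_L$ is continuous. Let $\phi$ be a continuous linear extension of $\ell|_L$ to $X$. Then $\ell-\phi$ vanishes on $L$, so it is continuous by point 2 of the same lemma.
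\end{proof}

\subsection{Closed convex sets}
For closed sets in complete spaces, the condition on $D$ becomes algebraic.

\begin{theorem}[Characterization for closed convex sets]\label{thm:closed}
Let $X$ be a Fr\'echet space, or a dual Banach space with its weak$^*$ topology. For a closed convex set $D\subseteq X$, the following are equivalent.
\begin{enumerate}
\item Every face of $D$ with more than one point has finite codimension in $X$.
\item For every closed convex $C$, every closed face of $C\cap D$ decomposes.
\item For every compact convex $C$, every one-point face of $C\cap D$ decomposes.
\end{enumerate}
In a Fr\'echet space they are also equivalent to the universality of $D$.
\end{theorem}

Point 3 shows that every failure is already visible on an extreme point of a compact set. To build this set we need the following lemma. It is a standard kind of construction, which we carry out in the appendix.

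\begin{lemma}[A sequence independent modulo a subspace]\label{lem:sequence}
Let $B$ be a non-empty closed symmetric convex set in a Fr\'echet space, and suppose that $L:=\Span B$ has infinite codimension. There is a null sequence $(w_n)_{n\ge1}$ such that $\sum_nt_nw_n$ converges uniformly over $|t_n|\le1$, and such a sum lies in $L$ only when all $t_n$ vanish.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
By the \emph{strong} topology we mean the given topology in the Fr\'echet case and the norm topology in the dual case. The set $D$ is strongly closed. Let $G$ be a face of $D$ with more than one point, and translate so that $0$ is the midpoint of two distinct points of $G$. Put $B:=D\cap-D$ and $L:=\Span B$. By \eqref{eq:sym}, we have $\{0\}\ne B\subseteq F_D(0)\subseteq G$ and $L=\Span F_D(0)$.

$1\implies2$: By point 1, $L$ has a finite-dimensional complement. Let $K$ be a compact symmetric convex set spanning it. Then $B+K$ is strongly closed, convex, symmetric and absorbing, so it is a strong neighbourhood of $0$ by Baire's theorem. A linear functional bounded above on $G$ is bounded on $B+K$. Thus every face of $D$ with more than one point is ample for the strong topology.

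In the Fr\'echet case $D$ is then universal by Theorem~\ref{thm:universal}, and universality implies point 2. In the dual case, let $A$ be a non-empty closed face of $C\cap D$. If $F_D(A)$ is a singleton, then $A=C\cap F_D(A)$. Otherwise every flat containing $F_D(A)$ is norm closed, by strong ampleness, and Theorem~\ref{thm:pair} point 3 applies.

$2\implies3$: Immediate.

$3\implies1$: Suppose that $G$, and hence $L$, has infinite codimension. Take $y\in B\setminus\{0\}$, and take $(w_n)$ from Lemma~\ref{lem:sequence} for the strong topology. Define
\[
C:=\Bigl\{sy+\sum_{n\ge1}t_nw_n\Bigm| |s|\le1,\ \ -2^{-n}\le t_n\le1,\ \ \sum_{n\ge1}(t_n+2^{-n})\le1+s\Bigr\}.
\]
The parameters range over a convex set that is compact in the product topology, since the last series has non-negative terms. The parametrization is affine and strongly continuous. So $C$ is convex and strongly compact, hence compact.

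Lemma~\ref{lem:sequence} gives $C\cap L=[0,y]$. If $\pm x\in C\cap D$, then $\pm x\in C\cap B\subseteq[0,y]$, so $x=0$. Therefore $\{0\}$ is a face of $C\cap D$. On the other hand, $C$ contains both $y+w_n$ and $-2^{-n}(y+w_n)$, so $y+w_n\in F_C(0)$. Hence $y\in C\cap\overline{F_C(0)}\cap F_D(0)$, and $\{0\}$ does not decompose.
\end{proof}

\section{Applications}
\subsection{Intersections with flats}
We first identify the flats for which the conclusion of Akemann and Weaver holds with every convex set, and the topologies in which Scott's theorem holds for closed faces without restriction.

\begin{corollary}[Universal flats]
Let $X$ be any locally convex space.
\begin{enumerate}
\item A flat with more than one point is universal if and only if every linear functional constant on it is continuous.
\item All convex subsets of $X$ are universal if and only if all linear functionals on $X$ are continuous.
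\end{enumerate}
\end{corollary}
\begin{proof}
Point 1. A flat is its own only non-empty face, and a linear functional bounded above on it is constant there. Apply Theorem~\ref{thm:universal} and Lemma~\ref{lem:necessary} point 2.

Point 2. Sufficiency follows from Theorem~\ref{thm:universal}. For necessity, apply point 1 to a line $\R y$. Every linear functional is the sum of a continuous one and one that vanishes at $y$.
\end{proof}

\subsection{Nonlinear constraints and unit balls}
Every convex set in $\R^n$ satisfies Theorem~\ref{thm:constraint} point 1. So does the unit ball of $c_0$: for large $m$, the face generated by $x$ contains the ample set
\[
x+\{h\mid h_1=\dots=h_m=0,\ \|h\|\le1/2\}.
\]
The theorem therefore describes the closed faces of an arbitrary convex set cut by a continuous linear matrix inequality, or by infinitely many bounds $|f_n(y)|\le1$ given by a continuous affine map $f$ into $c_0$.

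In an infinite-dimensional Banach space, Theorem~\ref{thm:closed} shows that the unit ball is universal if the norm is strictly convex. The unit balls of $\ell^1$ and $\ell^\infty$ and the positive cones of the spaces $\ell^p$ are not universal, since they have one-dimensional faces.

Our last corollary shows that, in the weak$^*$ case of Theorem~\ref{thm:closed}, the set $C$ in point 2 has to be closed.

\begin{corollary}[Universality of a dual ball]
Let $E$ be a separable Banach space with strictly convex dual norm, and give $E^*$ the weak$^*$ topology. The unit ball $D$ of $E^*$ satisfies points 1--3 of Theorem~\ref{thm:closed}. It is universal if and only if $E$ is reflexive.
\end{corollary}
\begin{proof}
The only face of $D$ with more than one point is $D$, which has codimension zero. It is ample exactly when every norm continuous linear functional on $E^*$ is weak$^*$ continuous. Since $E^*$ is a Mazur space, Theorem~\ref{thm:universal} applies.
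\end{proof}

\section{Conclusion}
The two faces in \eqref{eq:scott} always have a difference that is absorbing in their joint supporting subspace. This lets a continuous inequality on their intersection be divided algebraically between them. Ampleness makes the two parts continuous, and closedness of the faces follows. Conversely, in a Mazur space, a discontinuous functional bounded above on a face with more than one point always yields a counterexample.

\paragraph{Summary and outlook}
We characterized the universal sets in Mazur spaces and the universal constraints in all locally convex spaces. For closed sets in Fr\'echet spaces, the answer is that every non-empty face is a point or has finite codimension. We do not characterize universal sets in locally convex spaces that are not Mazur. By Proposition~\ref{prop:mazur}, a different condition is needed there.

\appendix
\section{Appendix}
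\begin{proof}[Proof of Lemma~\ref{lem:biorth}]
Let $B\subseteq L$ be the absolutely convex hull of the $z_k$, which is bounded. We construct indices $k_0<k_1<\cdots$, vectors $x_j\in\Span B$ and continuous linear functionals $\psi_j$ such that
\[
\psi_i(x_j)=\delta_{ij},\qquad x_j-z_{k_j}\in2^{-j}B,\qquad \ell(x_j)\ge\tfrac12.
\]
Suppose that this is done for indices below $j$, and put $c_k:=\sum_{i<j}\psi_i(z_k)x_i$. The coefficients tend to $0$ as $k\to\infty$. For a sufficiently large $k=k_j$ we therefore have $c_k\in2^{-j}B$ and $\ell(z_k-c_k)\ge1/2$. Put $x_j:=z_k-c_k$. This vector is non-zero and is annihilated by $\psi_0,\dots,\psi_{j-1}$, so it lies outside the span of $x_0,\dots,x_{j-1}$. The Hahn--Banach theorem provides $\psi_j$.

As $B$ is bounded, $x_j\to0$. Take $(e_n,\phi_n):=(x_{2n},\psi_{2n})$. The vectors $x_{2n+1}$ lie in $L\cap\bigcap_m\ker\phi_m$, and they show that $\ell$ is discontinuous there.
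\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sequence}]
Let $(U_n)_{n\ge1}$ be a base of neighbourhoods of $0$, and let $V_0$ be the whole space. Inductively choose
\[
w_n\in2^{-n}V_{n-1}\setminus\bigl(L+\Span\{w_1,\dots,w_{n-1}\}\bigr),
\]
which is possible because $L$ has infinite codimension. The compact set
\[
K_n:=\Bigl\{\sum_{i\le n}t_iw_i\Bigm| \frac1n\le\max_{i\le n}|t_i|\le1\Bigr\}
\]
misses $L$, and hence misses the closed set $B$. Choose a closed symmetric convex neighbourhood $V_n\subseteq V_{n-1}\cap U_n$ of $0$ with $(K_n+V_n)\cap B=\varnothing$.

For $i>n$ we have $w_i\in2^{-i}V_n$. So $w_i\to0$, the series $\sum_it_iw_i$ converges uniformly over $|t_i|\le1$, and its tail beyond $n$ lies in $V_n$. Suppose that the sum lies in $L$ for some $t\ne0$. Multiplying $t$ by a small positive number, we may assume that the sum lies in $B$. For large $n$ we have $\max_{i\le n}|t_i|\ge1/n$, so the sum also lies in $K_n+V_n$. This is a contradiction.
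\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mazur}]
Let $X$ be an infinite-dimensional vector space. Choose a linear functional $\Lambda$ on its algebraic dual that is not evaluation at a point of $X$. Then $X':=\ker\Lambda$ separates the points of $X$, for otherwise a non-zero evaluation would be a multiple of $\Lambda$. Give $X$ the topology $\sigma(X,X')$. Choose a linear functional $\ell\notin X'$, and put $D:=\{x\mid\ell(x)<1\}$. This set is not ample, and it is its own only non-empty face.

Let $C$ be convex, let $A$ be a non-empty closed face of $C\cap D$, and put $F:=F_C(A)$. Then $A=F\cap D$, so it suffices to show that $F$ is closed in $C$. Suppose that $x\in(C\cap\overline F)\setminus F$. Then $x\notin\aff F$, so some linear functional $r$ is constant on $F$ and takes another value at $x$. This $r$ is discontinuous. As $X'$ has codimension one, $\ell-cr\in X'$ for some scalar $c$. Hence $\ell$ agrees on $F$ with a continuous affine function $h$.

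Take $a\in A$, and take $z\in\,]a,x[$ so close to $a$ that $\ell(z)<1$ and $h(z)<1$. Then $z\in C\cap D$ and
\[
z\in\overline F\cap\{h<1\}\subseteq\overline{F\cap\{h<1\}}=\overline A.
\]
So $z\in A$. This forces $x\in F$, a contradiction.
\end{proof}
\end{document}
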